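# How Much Must Sampled Reachable Sets Be Widened? Nearly Tight Bounds for Second-Layer ReLU Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** PT-LiRPA estimates the range of each neuron from random samples, then widens the estimate with the aim of covering the whole perturbation region. We study how much widening this requires when the samples are drawn independently of the weights. For a neuron in the second hidden layer, fed by $m$ ReLUs with arbitrary weights, no finite widening of point samples is sound. Sampling line segments makes a finite widening possible. At constant confidence and in every input dimension $d$, a constant number of Gaussian segments suffices with a widening factor $\tilde O(m^2)$, and $\tilde O(m)$ segments suffice with a factor $\tilde O(m)$. The segments extend $\tilde O(\sqrt d)$ times as far as the region, which is necessary up to logarithms. For $d\ge2$, both exponents of the factor are optimal: every segment sampler needs a factor $\Omega(m)$, and every sampler with $n$ segments of this extent needs $\tilde\Omega(m^2/n^{3/2})$. In the third hidden layer, no finite factor works for $d\ge 2$, even with segments.

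## 1 Introduction

Verifiers based on linear relaxation-based perturbation analysis (LiRPA), such as CROWN [15], replace each ReLU by linear bounds. These bounds are valid on an interval that must contain the neuron's reachable set, and shorter intervals give tighter relaxations.

Marzari, Cicalese and Farinelli [9] obtain the intervals by sampling. Their framework, PT-LiRPA, comes with two guarantees. The first uses Wilks' tolerance limits [14] and covers a prescribed fraction of the perturbation region. The second, their Theorem 3.7, adds a correction from extreme value theory (EVT) and is stated for every input in the region.

The second guarantee raises two questions. (i) *How large must the correction of a sampled range be, if it is to hold for every network?* (ii) *Can any sampling scheme turn a Wilks-type guarantee into a whole-region guarantee without assumptions on the weights?*

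**Our Contributions.** We consider samplers that do not look at the weights, and measure the correction in multiples of the sampled range. First-layer ranges can be computed exactly, so the first case of interest is a second-layer neuron fed by $m$ ReLUs.

- *Lower bounds.* Simple examples rule out point samples, samples that stay too close to the region, and third-layer neurons (Proposition 3.1). For line segments in dimension $d\ge2$, the factor is $\Omega(m)$. For $n$ segments extending $\tilde O(\sqrt d)$ times as far as the region, it is $\tilde\Omega(m^2/n^{3/2})$ (Theorem 3.3).
- *Matching upper bounds.* If a second-layer neuron is bounded by $1$ on all but a $1/\tilde O(m)$ fraction of suitably scaled Gaussian segments, then it is bounded by $\tilde O(m)$ on the whole region (Theorem 4.1). This inequality does not involve the dimension, the size of the weights, or the separation between units. If a constant fraction of the segments may be exceptional, the bound is $\tilde O(m^2)$.

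Thus the optimal exponent is $2$ for few segments and $1$ for many. The number of segments needed for exponent $1$ lies between $m^{2/3-o(1)}$ and $\tilde O(m)$. We do not close this gap.

Section 2 reviews earlier work and states the problem. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 applies them to verification.

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Formal Verification.** Salman et al. [11] study the limits of single-neuron convex relaxations. Froese et al. [7] show that the maximum of a one-hidden-layer ReLU network is NP-hard to approximate within any multiplicative factor. Our lower bounds concern sampling and need no complexity assumption.

**Sampling-based and Probabilistic Verification.** CLEVER [13] applies EVT to Lipschitz constants, and PT-LiRPA applies de Haan's asymptotic interval [8] to neuron ranges. Theorem 3.5 of [9] is a Lipschitz-based alternative whose sample size is exponential in $d$. Berner, Grohs and Voigtlaender [2] show that learning ReLU networks to high uniform accuracy from point samples is intractable.

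**Restrictions to Lines and Low Rank.** The closest technical work is by Chen, Klivans and Meka [4]. They learn one-hidden-layer networks from breakpoints along random lines, with a mean-square guarantee and a cost that depends on the size of the weights. We borrow from them the fact that random lines separate distinct units, and the thin-bump example. Lemma 4.2 is related to the comparison of Wasserstein and sliced Wasserstein distances for atomic measures [5].

The trace argument in Lemma 4.4 follows Alon [1] and Vybíral [12], who applies it to exponential sums evaluated at differences of random points. Pointwise bounds for univariate exponential sums appear in [6]. Our quadratic example uses a wave packet, as in [3], approximated by splines in a few ridge directions, as in [10]. We know of no earlier weight-free, nearly linear bound on the range of a ReLU network in terms of its sampled range.

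### 2.2 Notation and Problem Formulation

The perturbation region is $\mathcal C=\{x\in\mathbb R^d:\|x-x_0\|_\infty\le\varepsilon\}$, and $\|\cdot\|$ is the Euclidean norm. A *second-layer neuron* is a pre-activation $z$ given by a constant plus a linear combination of at most $m$ ReLUs of affine functions. We write $\operatorname{osc}(z)=\max_{\mathcal C}z-\min_{\mathcal C}z$.

Throughout, $L=\ln m$, and $m$ exceeds a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\mathrm{ngl}$ for a quantity that is $m^{-\omega(1)}$ uniformly in all other parameters. The symbols $\tilde O,\tilde\Omega$ hide powers of $\ln(mn)$.

**Definition 2.1 (Segment sampler).** A *sampler* is a random list of $n$ closed line segments in $\mathbb R^d$. Their joint law may depend on $d,m,\mathcal C$, but not on the weights. Single points count as segments. The sampler has *dilation* $\kappa$ if, with probability at least $0.9$, all segments lie within Euclidean distance $\kappa\varepsilon\sqrt d$ of $x_0$.

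The initial sample of PT-LiRPA consists of points and has dilation $1$.

**Definition 2.2 (Valid widening factor).** Let $\overline l$ and $\underline u$ be the minimum and maximum of $z$ on the sampled segments, and let $W=\underline u-\overline l$. A factor $\Lambda$ is *valid* if, for every second-layer neuron, with probability at least $1/2$,
$$z(\mathcal C)\subseteq[\,\overline l-\Lambda W,\ \underline u+\Lambda W\,].\tag{1}$$

Note that (1) implies $\operatorname{osc}(z)\le(1+2\Lambda)W$.

## 3 Lower Bounds on the Underestimation of Reachable Sets

In this section we rescale so that $\mathcal C=[-1,1]^d$. Each proof draws a random neuron independently of the sampler. Averaging then gives a fixed neuron with at least the same failure probability.

The tent function $\Theta(s)=\max(0,1-|s|)$ is a combination of three ReLUs. For a uniform sign vector $\varsigma\in\{\pm1\}^d$ and a sampler of dilation $\kappa$, put
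$$s(x)=\frac{\varsigma\cdot x}{d},\qquad D=\kappa\sqrt{\frac{2\ln(40n)}{d}}.$$
Hoeffding's inequality, applied to the $2n$ endpoints, gives
$$\Pr\big[\,|s|\le D\text{ on all sampled segments}\,\big]\ge0.8.\tag{2}$$

### 3.1 When No Widening Suffices

**Proposition 3.1 (Three obstructions).** *No finite factor is valid if (a) the sampler uses only points, or (b) $D<1$. (c) For $d\ge2$, no sampler has a finite valid factor for third-layer neurons.*

*Proof.* Let $x^*$ be uniform in $\mathcal C$. Use, respectively,
$$\Theta\big((x_1-x_1^*)/\eta\big),\qquad \operatorname{ReLU}(s(x)-D),\qquad \operatorname{ReLU}\big(\eta-|x_1-x_1^*|-|x_2-x_2^*|\big).$$
Each has positive oscillation. In case (b), $W=0$ with probability at least $0.8$ by (2). In the other cases $\Pr[W=0]\to1$ as $\eta\to0$. Indeed, finitely many points almost surely miss the hyperplane $x_1=x_1^*$, and the planar projections of finitely many segments almost surely miss $(x_1^*,x_2^*)$. ∎

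**Consequences for the EVT correction.** A tall, thin tent can be added to any neuron while leaving a point sample unchanged with probability close to one. Hence no finite correction computed from sampled point values holds for all networks at a fixed $n$.

The formula in Theorem 3.7 of [9] also needs an asymptotic correction. Take $z=\sum_i x_i$ on $[0,1]^d$, so that $\Pr[z\le t]=t^d/d!$ for $0\le t\le1$. The order statistics $Y_k$ have size $(k/n)^{1/d}$ for $k=o(n)$, so the index estimate $a$ used there tends to $d$ in probability. The proposed lower endpoint is
$$Y_1-\frac{Y_2-Y_1}{(1-p)^{-a}-1}.$$
It is at most $\min z=0$ exactly when $(Y_1/Y_2)^d\le(1-p)^{ad}$. The left side is asymptotically uniform on $[0,1]$, so the coverage tends to $(1-p)^{d^2}$. Coverage $1-p$ requires the exponent $-1/a$ in place of $-a$.

### 3.2 A Nearly Quadratic Example

We first construct a planar network that is large at the origin and almost cancels on vertical lines away from it.

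**Lemma 3.2 (Hidden wave packet).** *For $1\le B\le m^{2/3}$, there is a combination $\Gamma(s,t)$ of at most $m$ ReLUs such that:*

1. *$\Gamma(0,0)\ge1/2$;*
2. *$\Gamma(s,t)=0$ if $|s|\le1$ and $|t|\ge m$;*
3. *$|\Gamma(s,t)|\le CL^7B^{3/2}/m^2$ if $1/B\le|s|\le1$.*

*Proof.* Let $f(t)=e^{-t^2/2}\cos(Lt)=\operatorname{Re}\mathbb E e^{\mathrm i\lambda t}$, where $\lambda\sim N(L,1)$. Put $K_0=\lceil200B\rceil$ and $K=\lceil L\rceil K_0$. Let $(\pi_k)_{0\le k<K}$ be the law of a sum of $\lceil L\rceil$ independent uniform variables on $\{0,\dots,K_0-1\}$. Then $\pi_k\le1/K_0$. For $1/(2B)\le|\omega|\le3/2$,
$$\Big|\sum_k\pi_ke^{-\mathrm ik\omega}\Big|\le\big(K_0|\sin(\omega/2)|\big)^{-\lceil L\rceil}\le m^{-3}.$$
Apply this with $\omega=\lambda s/L$. Since $\Pr[|\lambda-L|>L/2]=\mathrm{ngl}$,
$$\Big|\sum_k\pi_kf(t-ks/L)\Big|\le2m^{-3}\qquad(1/B\le|s|\le1,\ t\in\mathbb R).\tag{3}$$

Let $h=4LK/m$, and draw independent offsets $o_k$ uniformly from $[0,h]$. Let $f_k$ be piecewise linear with nodes $o_k+h\mathbb Z$, equal to $f$ at the nodes in $[-L,L]$ and to zero at the others. It is a combination of at most $2L/h+3\le m/K$ ReLUs. Define
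$$\Gamma(s,t)=\sum_k\pi_kf_k(t-ks/L).$$
Since $|f''|\le CL^2$ and $|f|=\mathrm{ngl}$ outside $[-L,L]$,
$$\|f_k-f\|_\infty\le e_0:=CL^6B^2/m^2=o(1).$$
This gives claim 1, and claim 2 follows from the supports.

Up to a negligible error, $\mathbb Ef_k$ is the convolution of $f$ with the probability density $\Theta(\cdot/h)/h$. Hence (3) gives $|\mathbb E\Gamma|\le3m^{-3}$ in the region of claim 3. Since $\sum_k\pi_k^2\le1/K_0$, Hoeffding's inequality gives, at each fixed point,
$$\Pr\big[\,|\Gamma-\mathbb E\Gamma|>e_0L/\sqrt{K_0}\,\big]=\mathrm{ngl}.$$
The function $\Gamma$ is $m$-Lipschitz. A union bound over an $m^{-4}$-net of $\{1/B\le|s|\le1,\ |t|\le m\}$ yields offsets for which claim 3 holds. ∎

**Theorem 3.3 (Necessary widening).** *Let $d\ge2$. Every valid factor satisfies $1+2\Lambda\ge\lfloor m/3\rfloor$. If the sampler has $n$ segments and dilation $\kappa$, then also*
$$1+2\Lambda\ \ge\ \frac{c\,m^2}{L^7\,\big(n(1+D)\big)^{3/2}}.$$

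*Proof.* For the first bound, add $\lfloor m/3\rfloor$ tents of height $1$ and width $\eta$, centered on distinct lines through a uniform point of the square $[-1,1]^2$. For small $\eta$ the oscillation is $\lfloor m/3\rfloor$. The overlaps of the tents shrink to the common point as $\eta\to0$, and the projected segments almost surely miss that point. Hence $\Pr[W\le1]\to1$.

For the second bound, put $B=20n(1+D)$. If $B>m^{2/3}$, the first bound implies it. Otherwise take $\Gamma$ from Lemma 3.2 and let $\tau(x)=\varsigma_1x_1-\varsigma_2x_2$. Draw $s_0$ uniformly from $[-1/2,1/2]$ and $\tau_0$ uniformly from $[1/4,1/2]$, and set
$$z(x)=\Gamma\Big(\frac{s(x)-s_0}{1+D},\ \frac{\tau(x)-\tau_0}{\eta}\Big).$$
The point $s_0\varsigma+\frac{\tau_0}2(\varsigma_1,-\varsigma_2,0,\dots,0)$ lies in $\mathcal C$, and $z\ge1/2$ there. Also $z(0)=0$ for small $\eta$. Thus $\operatorname{osc}(z)\ge1/2$.

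Almost surely, each segment meets the hyperplane $\tau=\tau_0$ at most once. With probability at least $0.9$, all these intersection points satisfy $|s-s_0|>1/(20n)$. Suppose that this event and the event in (2) both occur.

By claim 2, $z$ vanishes on the segments outside the slab $|\tau-\tau_0|\le m\eta$. By compactness, once $\eta$ is small enough, all sampled points in the slab satisfy $|s-s_0|\ge1/(20n)$, so claim 3 applies to them. Therefore, for some fixed $\eta>0$, we have $W\le CL^7B^{3/2}/m^2$ with probability greater than $0.6$. The bound follows from (1). ∎

## 4 From Wilks' Guarantee to the Whole Region

Write $\Sigma(y,v)=\{y+tv:|t|\le L^3\}$, and call this segment *good* if $|z|\le1$ on it.

**Theorem 4.1 (Whole-region inequality).** *Let $z$ be a second-layer neuron and let $X,Y$ be independent standard Gaussian vectors. Suppose that $\Sigma(X,Y)$ is good with probability at least $1-\delta$. Then, for every $x$ with $\|x\|\le1/L$:*

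*(a) if $\delta\le1/10$, then $|z(x)|\le m^2L^C$;*

*(b) if $\delta\le1/(mL^6)$, then $|z(x)|\le mL^6$.*

Projecting onto the span of the first-layer weights, we may assume $d\le m$. After merging units with the same hyperplane, write
$$z=A+\sum_ja_j|\ell_j|,\qquad \ell_j(y)=w_j\cdot y+b_j,\qquad\|w_j\|=1,$$
with $A$ affine. Put $\theta_j=(w_j,b_j)$ and $\rho_{ij}=\min_\pm\|\theta_i\pm\theta_j\|$. For a function $\phi$ on the units, let $\|\phi\|_\rho$ be the larger of its supremum norm and its Lipschitz constant in the metric $\rho$. Then $\|\phi\psi\|_\rho\le2\|\phi\|_\rho\|\psi\|_\rho$.

Call $y$ *regular* if $|(w_i\pm w_j)\cdot y|\le L\|w_i\pm w_j\|$ for all $i,j$. This includes $|w_j\cdot y|\le L$. A centered Gaussian vector with covariance at most the identity is regular with probability $1-\mathrm{ngl}$.

Given a direction $v$ with all $w_j\cdot v\ne0$, put
$$u_j=\frac{\theta_j}{w_j\cdot v},\qquad t_j(y)=-u_j\cdot(y,1),$$
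and let $u_j'$ consist of the first $d$ coordinates of $u_j$. Then $|\ell_j(y+tv)|=|w_j\cdot v|\,|t-t_j(y)|$. Choosing signs so that $w_i\cdot v$ and $w_j\cdot v$ are positive, we have
$$\theta_i-\theta_j=(w_j\cdot v)\big(u_i-u_j+(\|u_j'\|-\|u_i'\|)\theta_i\big).$$
Hence
$$\rho_{ij}\le|w_j\cdot v|\,(1+\|\theta_i\|)\,\|u_i-u_j\|.\tag{4}$$

We use two elementary facts.

- **(P1)** A real Gaussian $Z$, of any mean and with $\mathbb EZ^2=1$, satisfies $\Pr[|Z|\le s]\le Cs$.
- **(P2)** Let $M\le m^2$. A sum of at most $M$ nonnegative variables with tails $\Pr[Z>s]\le C/s$ is at most $ML^2/2$ with probability $1-o(1)$. This follows by truncating at $m^3$ and applying Markov's inequality. Independence is not needed.

### 4.1 A Quadratic Bound

Individual coefficients $a_j$ cannot be bounded, because nearby units may cancel. We bound their sums against Lipschitz functions instead. Let
$$\chi(j)=\min\{1,(2L^2+1-|b_j|)_+\}.$$

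**Lemma 4.2 (Coefficient bound).** *If $\delta\le1/10$, then every real function $\phi$ on the units satisfies*
$$\Big|\sum_ja_j\chi(j)\phi(j)\Big|\le m^2L^C\|\phi\|_\rho.$$

*Proof.* Call $(X,Y)$ *typical* if its segment is good, both vectors are regular, and, with $v=Y$ and $t_j=t_j(X)$,
$$\sum_{i\ne j}\frac{\|u_i-u_j\|}{|t_i-t_j|}\le m^2L^2.\tag{5}$$
Given $Y$, the difference $t_i-t_j$ is Gaussian with second moment $\|u_i-u_j\|^2$. By (P1) and (P2), a pair is therefore typical with probability at least $0.9-o(1)$.

For each $j$, a pair is typical and has $|w_j\cdot Y|\ge1$ with probability at least $1/5$. So there are at most $6L$ typical pairs $(X_k,Y_k)$ such that every $j$ has $|w_j\cdot Y_k|\ge1$ for some $k$. Put $\zeta_k(j)=\min\{1,(2|w_j\cdot Y_k|-1)_+\}$ and
$$\psi_k(j)=\frac{\chi(j)\,\phi(j)\,\zeta_k(j)}{\max\{1,2|w_j\cdot Y_k|\}\ \sum_l\zeta_l(j)}.$$
Both factors in the denominator are at least $1$, so regularity gives $\|\psi_k\|_\rho\le L^C\|\phi\|_\rho$. The sum to be bounded equals $\sum_k\sum_j2a_j|w_j\cdot Y_k|\psi_k(j)$.

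Fix $k$. The number $2a_j|w_j\cdot Y_k|$ is the jump in slope of $t\mapsto z(X_k+tY_k)$ at $t_j$. On the support of $\psi_k$ we have $|t_j|\le L^3-1$ and $\|\theta_j\|\le3L^2$. Order the breakpoints in $(-L^3,L^3)$, add the two endpoints, and give $\psi_k$ the value zero at the endpoints.

Since the segment is good, the slope between consecutive points is at most $2$ divided by their distance. Summation by parts therefore bounds the inner sum by
$$4\sup|\psi_k|+2\sum_{i,j\text{ consecutive}}\frac{|\psi_k(i)-\psi_k(j)|}{|t_i-t_j|}.$$
In every nonzero term, one index lies in the support of $\psi_k$. By (4) and (5), the expression is at most $m^2L^C\|\phi\|_\rho$. Summing over $k$ proves the lemma. ∎

Replace $(1-\chi(j))|\ell_j|$ by $(1-\chi(j))\operatorname{sgn}(b_j)\ell_j$ in $z$. This gives a function
$$g=A'+\sum_ja_j\chi(j)|\ell_j|$$
with $A'$ affine. It agrees with $z$ at every $y$ such that $\max_j|w_j\cdot y|\le2L^2$.

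*Proof of Theorem 4.1(a).* For regular $y$, apply Lemma 4.2 to $\phi(j)=\min\{|\ell_j(y)|,3L^2\}$. This gives $|z(y)-A'(y)|\le m^2L^C$. Hence $|A'(X)|\le m^2L^C$ with probability at least $4/5$. By (P1), the coefficient vector of $A'$ has norm at most $m^2L^C$. The claim follows because $x$ is regular. ∎

### 4.2 A Nearly Linear Bound

Fix $x$ with $\|x\|\le1/L$, and assume $\delta\le1/(mL^6)$. We arrange parallel segments in a square array, with the segment through $x$ on the diagonal and good segments elsewhere. At a fixed frequency along the segments, the resulting matrix has nearly low rank. Its diagonal therefore cannot be much larger than its other entries.

Let $N=\lceil8mL^5\rceil$, $Q=m^{13}$ and $J=\{j:\chi(j)>0\}$. For a direction $v$, define
$$c_j=a_j\chi(j)|w_j\cdot v|,\qquad k_j=1+\|u_j'\|,\qquad k(I)=\sum_{j\in I}k_j.$$
Then
$$g(y+tv)=A'(y+tv)+\sum_{j\in J}c_j|t-t_j(y)|.\tag{6}$$
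From now on, the distance between $i,j\in J$ is $\|u_i-u_j\|$. The norm $\|\cdot\|_u$ is defined like $\|\cdot\|_\rho$, using this distance.

**Lemma 4.3 (An array of good segments).** *There are regular vectors $v,q_1,\dots,q_N$ with $\|q_\alpha\|\le m$ such that, writing $y_{\alpha\beta}=x+q_\alpha-q_\beta$:*

- **(A1)** *$k(J)\le mL^2$;*
- **(A2)** *$|t_i(y_{\alpha\beta})-t_j(y_{\alpha\beta})|\ge m^{-5}\|u_i-u_j\|$ for all $i,j\in J$ and $\alpha\ne\beta$;*
- **(A3)** *$|\sum_{j\in J}c_j\psi(j)|\le m^8\|\psi\|_u$ for every $\psi:J\to\mathbb C$;*
- **(A4)** *for $\alpha\ne\beta$, the value $|g(y_{\alpha\beta}+tv)|$ is at most $1$ if $|t|\le L$, and at most $m^{11}(1+|t|)$ for all $t$.*

*Moreover, for all $\alpha,\beta$, the function $j\mapsto t_j(y_{\alpha\beta})$ on $J$ is $3m$-Lipschitz and bounded by $m^2$.*

*Proof.* Draw $v\sim N(0,\mathrm{Id})$ and $2N$ independent vectors $q_\alpha\sim N(0,\mathrm{Id}/2)$. For $\alpha\ne\beta$, we have $y_{\alpha\beta}\sim N(x,\mathrm{Id})$. Regularity, the norm bounds, (A1) and (A2) hold with probability $1-o(1)$. Here (A1) uses (P2), and (A2) uses (P1) with a union bound over at most $4N^2m^2$ events.

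The likelihood ratio of $N(x,\mathrm{Id})$ to $N(0,\mathrm{Id})$ is $e^{x\cdot y-\|x\|^2/2}$. Since $\|x\|\le1/L$, it exceeds $e$ with negligible probability under $N(x,\mathrm{Id})$. Thus $\Sigma(y_{\alpha\beta},v)$ fails to be good with probability at most $3/(mL^6)$. The expected number of failing pairs is $O(N/L)$, so with probability $1-o(1)$ there are at most $N$. Delete one index from each failing pair, and keep $N$ of the remaining indices.

By (A1), $|w_j\cdot v|\ge1/(mL^2)$ on $J$. Together with regularity and $\|\theta_j\|\le3L^2$, this gives $|t_j(y_{\alpha\beta})|\le m^2$ and $\|u_i-u_j\|\le m^5\rho_{ij}$. The Lipschitz claim follows from $\|(y_{\alpha\beta},1)\|\le3m$.

For (A3), extend the real and imaginary parts of $\psi$ to all units without increasing their $\rho$-norms. Multiply by $|w_j\cdot v|$ and apply Lemma 4.2.

The first part of (A4) holds because $g=z$ at those points. By (A3), the sum in (6) is at most $m^8(m^2+|t|)$ in absolute value. Evaluating (6) at $t=0$ and $t=1$ then bounds its affine term, which gives the second part. ∎

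Fix such an array. If $J$ is empty, then $z(x)=(g(y_{12})+g(y_{21}))/2$ and we are done, so assume $J\neq\emptyset$. For a function $F$, let $\langle F\rangle$ be the root mean square of $|F(y_{\alpha\beta})|$ over $\alpha\ne\beta$.

**Lemma 4.4 (Low-rank bound).** *Let $\emptyset\ne I\subseteq S\subseteq J$ and $0<r\le1$. Suppose that $S$ is at distance at least $r$ from $J\setminus S$, and that every element of $S$ is within distance $s$ of $I$. Let $\xi$ be a mixture of centered Gaussians of variance at most $4$, let $\lambda\in\mathbb R$, and let*
$$F(y)=A''(y)+\sum_{j\in S}c_j\,\mathbb E_\xi e^{\mathrm i(\lambda+\xi)t_j(y)}$$
*with $A''$ affine. Then, with $\bar\lambda=1+|\lambda|$,*
$$|F(x)|\le4\sqrt{L^3k(I)}\,\langle F\rangle+Cm^8\,(r^{-1}+m\bar\lambda)\,(m\bar\lambda s+\mathrm{ngl}).$$

*Proof.* Define unit vectors $e_j(\omega)=N^{-1/2}(e^{-\mathrm i\omega u_j'\cdot q_\alpha})_{\alpha\le N}$. For each $j\in I$, take a grid of spacing $1/(Lk_j)$ in $[\lambda-L,\lambda+L]$. Let $\Pi$ be the orthogonal projection onto the span of the all-ones vector and the vectors
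$$\big((u_j'\cdot q_\alpha)^l\,e^{-\mathrm i\omega_0u_j'\cdot q_\alpha}\big)_{\alpha\le N},$$
where $j\in I$, $\omega_0$ is in the grid of $j$, and $0\le l\le L$. Its rank $K$ satisfies $K\le4L^3k(I)\le N/2$.

Put $\eta_j(\omega)=\|(\mathrm{Id}-\Pi)e_j(\omega)\|\le1$. Since $|u_j'\cdot q_\alpha|\le Lk_j$, Taylor's theorem gives $\eta_j(\omega)\le1/\lfloor L\rfloor!=\mathrm{ngl}$ for $j\in I$ and $|\omega-\lambda|\le L$. Also, $j\mapsto\eta_j(\omega)$ is $m|\omega|$-Lipschitz. So for $j\in S$ and $\omega=\lambda+\xi$,
$$\eta_j(\omega)\le\bar\eta:=m|\omega|s+\mathrm{ngl}+\mathbf 1_{|\xi|>L}.$$

Let $M=(F(y_{\alpha\beta}))_{\alpha,\beta}$, and let $M'$ be its off-diagonal part. Every diagonal entry equals $F(x)$, so
$$\operatorname{tr}((\mathrm{Id}-\Pi)M)=(N-K)F(x)-\operatorname{tr}(\Pi M'),\qquad|\operatorname{tr}(\Pi M')|\le\sqrt K\,N\langle F\rangle.\tag{7}$$

The matrix of $A''$ is a function of the row plus a function of the column. It contributes zero to the left side, because $\Pi$ fixes the all-ones vector. The matrix $(e^{\mathrm i\omega t_j(y_{\alpha\beta})})$ equals $Ne^{\mathrm i\omega t_j(x)}e_j(\omega)e_j(\omega)^*$. Hence the left side equals $N\sum_jc_j\psi(j)$, where
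$$\psi(j)=\mathbf 1_{j\in S}\ \mathbb E_\xi\big[e^{\mathrm i\omega t_j(x)}\eta_j(\omega)^2\big].$$
We have $|\psi|\le\mathbb E\bar\eta$. The Lipschitz constant of $\psi$ is at most $4m\,\mathbb E[|\omega|\bar\eta]$ within $S$, and at most $\mathbb E\bar\eta/r$ between $S$ and its complement. Thus $\|\psi\|_u\le C(r^{-1}+m\bar\lambda)(m\bar\lambda s+\mathrm{ngl})$. Now apply (A3) and (7). ∎

**Lemma 4.5 (One scale).** *Let $0<r\le1/2$ and $\emptyset\ne I\subseteq S\subseteq J$. Suppose that $S$ is at distance at least $Qr$ from $J\setminus S$, and that every element of $S$ is within distance $mr/Q$ of $I$. Then*
$$\Big|\sum_{j\in S}c_je^{-t_j(x)^2/(2r^2)}\Big|\le\frac{CL^2k(I)}r.$$

*Proof.* Define $\tilde r$ by $\tilde r^{-2}=r^{-2}-1$, so that $r\le\tilde r\le2r/\sqrt3$. Let $\lambda\sim N(0,\tilde r^{-2})$ and
$$F_\lambda(y)=\sum_{j\in S}c_je^{-t_j(y)^2/2}e^{\mathrm i\lambda t_j(y)}.$$
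The sum in the statement is $\mathbb E_\lambda F_\lambda(x)$. Lemma 4.4 applies to $F_\lambda$ with $\xi\sim N(0,1)$, and the expectation of its last term is at most $1/r$. By Jensen's inequality, it suffices to prove
$$\mathbb E_\lambda|F_\lambda(y)|^2\le CL|I|/r^2\qquad\text{for }y=y_{\alpha\beta},\ \alpha\ne\beta.\tag{8}$$

Write $t_j=t_j(y)$ and define, for $T\subseteq J$,
$$\Psi_\tau(t)=e^{-t^2/2}e^{-(t-\tau)^2/\tilde r^2},\qquad H_T(\tau)=\sum_{j\in T}c_j\Psi_\tau(t_j).$$
Expanding both squares gives
$$\mathbb E_\lambda|F_\lambda(y)|^2=\frac{\sqrt{2/\pi}}{\tilde r}\int H_S(\tau)^2\,d\tau.\tag{9}$$

We need two estimates on $H_T$. First, (6) gives $H_J(\tau)=\frac12\int g(y+tv)\Psi_\tau''(t)\,dt$. We have
$$|\Psi_\tau''(t)|\le Cr^{-2}e^{-t^2/4}e^{-(t-\tau)^2/(2r^2)},$$
and $|g(y+tv)|e^{-t^2/4}\le1$ by (A4). Hence $|H_J|\le C/r$ everywhere.

Second, let $T$ be $S$ or $J\setminus S$, and suppose that $\tau$ is at distance $\Delta\ge Lr$ from $\{t_j:j\in T\}$. On the set $|t-\tau|\ge\Delta$, the function $\Psi_\tau$ is bounded by $e^{-\Delta^2/(2r^2)}$, and its Lipschitz constant is at most $C/r$ times this. Applying (A3) to $\mathbf 1_{j\in T}\Psi_\tau(t_j)$ gives
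$$|H_T(\tau)|\le Cm^9r^{-1}e^{-\Delta^2/(2r^2)}.\tag{10}$$

Let $Z$ be the $Lr$-neighborhood of $\{t_j:j\in S\}$. Its length is at most $3Lr|I|$. By (A2), it is at distance at least $Lr$ from $\{t_j:j\in J\setminus S\}$. So on $Z$, the two estimates give $|H_S|=|H_J-H_{J\setminus S}|\le C/r$. Outside $Z$, (10) shows that $H_S^2$ has integral $\mathrm{ngl}/r$. Substituting in (9) proves (8). ∎

It remains to sum over scales. The weights are unrestricted, so the range of relevant scales is unbounded. We show that, on average, each unit is charged for only a logarithmic range of them.

*Proof of Theorem 4.1(b).* Let $G\sim N(0,1)$. Differentiating in $R$ verifies that
$$\mathbb E|s+RG|-|s|=\sqrt{2/\pi}\int_0^Re^{-s^2/(2r^2)}\,dr.\tag{11}$$
Put $\bar g(y)=\mathbb Eg(y+Gv/2)$. Writing $t_j=t_j(x)$, we obtain
$$z(x)=g(x)=\bar g(x)-\sqrt{2/\pi}\int_0^{1/2}\sum_{j\in J}c_je^{-t_j^2/(2r^2)}\,dr.\tag{12}$$

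**Step 1: the smooth part.** By (A4), $|\bar g(y_{\alpha\beta})|\le2$ for $\alpha\ne\beta$. The function $\Phi(s)=\mathbb E|s+QG|-\mathbb E|QG|$ satisfies $\Phi(0)=0$ and $|\Phi'(s)|\le|s|/Q$. So (A3) gives $|\sum_jc_j\Phi(t_j(y_{\alpha\beta}))|\le1$ for all $\alpha,\beta$.

By (11), $\bar g$ therefore differs by at most $1$, at all these points, from $-\sqrt{2/\pi}\,(Q-\frac12)F$. Here $F$ has the form in Lemma 4.4 with $I=S=J$, $\lambda=0$, and $\xi=G/U$ for an independent $U$ uniform on $[1/2,Q]$. That lemma, with $r=1$ and $s=0$, gives
$$|\bar g(x)|\le C\sqrt{mL^5}.$$

**Step 2: the units selected at each scale.** The *clusters at level $s$* are the components of the graph on $J$ that joins units at distance at most $s$. They have diameter at most $ms$ and are more than $s$ apart. Let $\mathcal N(s)$ be the sum, over these clusters, of the largest $k_j$ in each. This function is nonincreasing and at most $k(J)$.

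Call $j$ *relevant* at scale $r$ if $r/Q\le|t_j|\le Q^2r$. Let $r_0=1/(mQ)$.

- For $r\ge r_0$, put $S_r=I_r=J$.
- For $r<r_0$, let $S_r$ be the union of the clusters at level $Qr$ that contain a relevant unit. Let $I_r$ contain one unit with the largest $k_j$ from each cluster at level $r/Q$ inside $S_r$.

For $r<r_0$, clusters at level $Qr$ have diameter at most $1$, so $k_j$ varies by at most a factor of $2$ within each. Comparing each of them with its subclusters gives
$$k(I_r)\le2\sum_{j\text{ relevant at }r}k_j+\mathcal N(r/Q)-\mathcal N(Qr).$$
Integrate against $dr/r$. Each unit is relevant on a set of measure at most $3\ln Q$. Each downward jump of $\mathcal N$ is counted on a set of measure at most $2\ln Q$. The interval $[r_0,1/2]$ has measure $O(L)$. Hence $\int_0^{1/2}k(I_r)\,dr/r\le CL\,k(J)$.

By Lemma 4.5 and (A1), the terms with $j\in S_r$ contribute at most $CmL^5$ to (12).

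**Step 3: the remaining units.** Their contribution to the integral is $\sum_jc_j\phi(j)$, where
$$\phi(j)=\int_0^{r_0}\mathbf 1_{j\notin S_r}\,e^{-t_j^2/(2r^2)}\,dr\le1/Q.$$
We bound the Lipschitz constant of $\phi$. Fix $i,j$ at distance $\Delta$, so that $|t_i-t_j|\le2\Delta$. Let $t_-\le t_+$ be the numbers $|t_i|,|t_j|$ in order.

Scales $r<\Delta/Q$ contribute at most $\Delta/Q$ to $|\phi(i)-\phi(j)|$. At larger scales, $i$ and $j$ lie in the same cluster at level $Qr$, so we need only consider scales where both are outside $S_r$. Then neither is relevant. Since $t_+-t_-\le2Qr$, there are two cases.

- *Case 1: $r>Qt_+$.* The derivative of $s\mapsto e^{-s^2/(2r^2)}$ on $[t_-,t_+]$ is at most $t_+/r^2$ in absolute value. These scales contribute at most $2\Delta/Q$.
- *Case 2: $r<t_-/Q^2$.* The derivative is at most $1/t_-$ in absolute value. These scales contribute at most $2\Delta/Q^2$.

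Thus $\|\phi\|_u\le5/Q$, and (A3) bounds the contribution by $1$.

Adding the three parts gives $|z(x)|\le CmL^5\le mL^6$. ∎

## 5 Segment Sampling for Neural Network Verification

Theorem 4.1 leads to the following procedure for the second hidden layer.

1. Draw $n$ independent pairs $(X,Y)$ of standard Gaussian vectors.
2. Compute the minimum $\overline l$ and maximum $\underline u$ of $z$ over the segments $x_0+\varepsilon\sqrt d\,L\,\Sigma(X,Y)$.
3. Return $[\,\overline l-\Lambda W,\ \underline u+\Lambda W\,]$.

The extrema on a segment occur at its endpoints or at one of at most $m$ breakpoints. Each segment therefore costs $O(md+m\log m)$ arithmetic operations.

**Theorem 5.1 (Whole-region guarantee).** *Let $z$ be any second-layer neuron and let $p\in(0,1)$. The returned interval contains $z(\mathcal C)$ with probability at least $1-p$ in each of the following cases:*

*(a) $n\ge20\ln(2/p)$ and $\Lambda=m^2L^C$;*

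*(b) $n\ge2mL^6\ln(2/p)$ and $\Lambda=mL^6$.*

*Proof.* We use Wilks' argument, with $\delta=1/10$ or $\delta=1/(mL^6)$. Let $q$ be the smallest number that the maximum of $z$ on a random segment exceeds with probability at most $\delta/2$. That maximum is at least $q$ with probability at least $\delta/2$. Hence $\Pr[\underline u<q]\le(1-\delta/2)^n\le p/2$. The same reasoning applies to minima.

So with probability at least $1-p$, the sampled interval contains the image of a fresh segment with probability at least $1-\delta$. In the coordinates $(x-x_0)/(\varepsilon\sqrt dL)$, the region $\mathcal C$ lies in the ball of radius $1/L$. Apply Theorem 4.1 to $(2z-\overline l-\underline u)/W'$ for $W'>W$, and let $W'\downarrow W$. ∎

For a network with two hidden layers, use exact intervals in the first layer, and divide $p$ by the width of the second. All intermediate intervals, and hence the LiRPA output bound, then hold on all of $\mathcal C$ with probability at least $1-p$.

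The widened interval can still be arbitrarily shorter than a relaxed one. For $z=\operatorname{ReLU}(x_1+h)-\operatorname{ReLU}(x_1)$ on $[-1,1]^d$ with small $h>0$, its length is at most $(1+2\Lambda)h$. The triangle relaxation allows both $h$ and $h-1/2$ at $x_1=0$.

By Gaussian concentration, the sampler above has dilation $\kappa_0=2L^4\big(\sqrt d+\sqrt{2\ln(20n)}\big)$, for which $D=O(L^4\ln(2n))$. Theorems 3.3 and 5.1 now give the following.

**Corollary 5.2 (Optimal exponents).** *Let $\Lambda^*$ be the infimum of the valid factors over all samplers with $n$ segments and dilation $\kappa_0$. As $m\to\infty$, uniformly in $d\ge2$,*
$$\Lambda^*=\begin{cases}m^{2+o(1)}&\text{if }28\le n\le m^{o(1)},\\ m^{1+o(1)}&\text{if }n\ge3m\ln^6m.\end{cases}$$
*Moreover, $\Lambda^*\le m^{1+o(1)}$ requires $n\ge m^{2/3-o(1)}$.*

## 6 Assumptions and Limitations

The lower bounds are worst-case statements about ReLU networks with unrestricted weights. They do not predict the behavior of PT-LiRPA on trained networks, and they do not affect guarantees that cover only a fraction of the region.

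Theorem 3.3 compares the true range with the sampled range. It does not cover adaptive samplers, or methods that use the weights or reconstruct them from the segments.

The segments in Theorem 5.1 leave $\mathcal C$, so $W$ can exceed the true range on $\mathcal C$. Proposition 3.1(b) shows that leaving the region is unavoidable unless $n$ is exponential in $d$. The constants and logarithmic powers are not optimized, and we make no claim of practical efficiency.

## 7 Conclusion

For weight-independent sampling, the whole-region guarantee sought by PT-LiRPA cannot be obtained by widening point samples. Line segments provide it in the second hidden layer, but not in the third. At the dilation of the Gaussian sampler, the optimal widening is nearly quadratic in the layer width for few segments and nearly linear for many. The exact trade-off between these two regimes remains open.
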